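# Asynchronous Lagrangian Coordination With a Nearly Optimal Branch-and-Bound Overhead for Given Branching Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Price-based methods for mixed-integer linear programming (MILP) systems are usually analyzed by counting subproblem solves. This can hide their main cost, since a subproblem that is easy at the optimal prices may need an exponential branch-and-bound tree at other prices. In this article, a coordination method is developed whose search effort is bounded in terms of the effort needed at the best prices alone. The system has $I$ subsystems with bounded data, $m$ coupling constraints, and prices in a known convex body. The benchmark is the best Lagrangian bound provable at any price vector, with the same branching decisions, when subsystem $i$ branches at most $T_i$ times. Given the budgets $T_i$, the method reaches this benchmark to accuracy $\varepsilon$, relative to the scale of the data. It uses $O(m\log(2/\varepsilon))$ price vectors and $O(mT_i\log(2/\varepsilon))$ branchings in subsystem $i$. Neither bound depends on $I$, on tree sizes at other prices, or on delays, which only need to be finite. For $\varepsilon<(m+1)^{-2}$, a branching overhead of order $m$ is shown to be unavoidable for methods that treat node relaxations as black boxes.**

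***Note to Practitioners*—A subsystem need not find an improving feasible solution before answering the coordinator. It can send the possibly fractional solution at its best open node and branch once, provided that the coordinator limits the weight of that answer. The guarantees concern the Lagrangian bound and do not close the duality gap. They are most relevant when subproblems are hard and coupling constraints are few. The constants are not tuned, and no numerical testing is reported.**

***Index Terms*—Asynchronous algorithms, branch-and-bound, competitive analysis, mixed-integer linear programming (MILP), surrogate Lagrangian relaxation.**

## I. Introduction

Many scheduling and dispatching problems consist of mixed-integer subsystems that share a few resources. Lagrangian relaxation (LR) puts prices on the resources and lets each subsystem optimize separately. Solving every subproblem exactly at every trial price is wasteful, because most trial prices are soon abandoned. Surrogate methods [1], [2] therefore stop a subproblem as soon as an improving solution is found. Bragin, Yan, and Luh [3] extended this approach to subsystems that run branch-and-cut and answer asynchronously.

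How much search such a scheme needs is left open. Propositions 1 and 2 of [3] use only the finiteness of branch-and-cut, and oracle complexity bounds charge one unit per solve. Yet a single solve at a poor price can cost exponentially more than proving the optimal bound at the right price. The natural question is whether a system that does not know the right prices can search almost as little as one that is told them in advance.

In Section III, this question is answered for given branching decisions, bounded data, and a known bounded price set. Suppose that some price vector allows a bound to be proven with $T_i$ branchings in subsystem $i$. Given only the budgets $T_i$, the new method proves the same bound to scaled accuracy $\varepsilon$ with $O(mT_i\log(2/\varepsilon))$ branchings in subsystem $i$. The guarantee holds for all subsystems simultaneously and under arbitrary finite delays. If the budgets also cover near-ties at an optimal price, a run at higher accuracy collects enough feasible solutions to certify that the bound is nearly optimal.

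The difficulty is that solutions of node relaxations do not give valid subgradients of the dual function. At the benchmark price, at most $T_i$ answers of subsystem $i$ are misleading, but the coordinator cannot tell which ones, and their errors may be much larger than the remaining gap. To overcome this, the weight of each fractional answer is limited so that any $T_i$ of them are outweighed by the rest, up to a fixed initial term. A determinant shows that these limits force few branchings. Prices are then updated by a rule that needs the answers to be correct only in this aggregate sense.

In Section IV, two examples are analyzed. The first gives an exponential separation, under variable branching without cuts, from methods that complete subproblem solves at trial prices. The second shows that the factor $m$ is necessary for black-box methods when $\varepsilon<(m+1)^{-2}$.

## II. Literature Review

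Coordination methods and their complexity are reviewed in Sections II-A and II-B. Search methods are discussed in Section II-C, and the sources of the techniques are given in Section II-D.

### A. Surrogate and Asynchronous Coordination

Surrogate methods [1]–[3] combine the latest subsystem solutions into a surrogate subgradient. Asynchronous subgradient and level bundle methods appear in [4] and [5], and bundle methods with on-demand accuracy in [6]. The test below for reusing stale answers is related to the requirement in [1] that the surrogate dual value stay below the optimum, and to the target tests in [6]. These works do not bound the search trees inside the subproblems.

### B. Oracle Complexity of Decomposition

Center-of-gravity methods need $O(m\log(1/\varepsilon))$ exact dual evaluations [7], and this order is optimal at high accuracy [8]. Recent work bounds the number of subproblem calls and recovers primal solutions [9]–[11], or skips unnecessary calls [12]. Each remaining call is an exact solve, whose cost these analyses do not control.

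### C. Best-Bound Search and Refined Relaxations

For a fixed objective and given branching decisions, best-bound search expands the fewest nodes, up to ties [13], [14]. The present result is a counterpart for unknown prices. Branching decisions are likewise taken as given, since finding small trees is hard in itself [15]. Search trees are also known to give bounds under changed data (see, e.g., [16]).

The closest algorithms refine a relaxation wherever its current solution is infeasible, as in column elimination [17] and dynamic discretization discovery [18]. The analogous rule here solves a master problem over the open nodes and branches on its fractional support. Until the benchmark is reached, this support contains a node that the benchmark also branches, so it is a witness set in the sense of [19]. This bounds the number of iterations by $\sum_jT_j$. However, every subsystem may branch in every iteration, so the resulting bound on a single tree grows with $I$. The Main Theorem removes this dependence.

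### D. Leverage Scores and Density Updates

The matrix update below is an online $\ell_1$ Lewis weight update, and the determinant argument comes from online row sampling [20], [21]. Limiting weights by an inverse-matrix norm has been used against corrupted observations in [22]. Querying the mean of a softly updated log-concave density has been used for corrupted search in [23]. The contribution here is to combine these tools so that each subsystem is charged only for its own budget.

## III. Asynchronous Coordination With Partial Search Trees

The system and the benchmark are defined in Sections III-A and III-B. The method is presented in Section III-C and analyzed in Section III-D. Primal solutions and implementation are treated in Sections III-E and III-F.

### A. MILP System With Branch-and-Bound Subsystems

Consider the problem

$$\min\sum_{i=1}^I f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^I g_i(x_i)=0,\quad x_i\in X_i \tag{1}$$

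where each $X_i$ is a nonempty compact mixed-integer set, $f_i$ and $g_i$ are affine, and $g_i$ takes values in $\mathbb R^m$, $m\ge1$. Prices lie in a known compact convex set $\Lambda\subset\mathbb R^m$ with nonempty interior. Inequality constraints are covered by placing $\Lambda$ in the nonnegative orthant. Define

$$\ell_i(\lambda,x)=f_i(x)+\lambda^\top g_i(x),\qquad q_i(\lambda)=\min_{x\in X_i}\ell_i(\lambda,x). \tag{2}$$

The dual function is $q=\sum_iq_i$, and $q^*=\max_\Lambda q$ is a lower bound for (1).

*Assumption 1 (Search Trees):* Subsystem $i$ has a finite rooted binary tree. Each node $v$ carries a compact, possibly empty, relaxation $P_v$. The root relaxation contains $X_i$. The relaxations of the children of $v$ are subsets of $P_v$ that together cover $P_v\cap X_i$. At a leaf, $P_v\subseteq X_i$. □

*Assumption 2 (Boundedness):* Positive numbers $R$ and $B$ are known such that $\|\lambda\|\le R$ on $\Lambda$ and

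$$|f_i(x)|+R\|g_i(x)\|\le B \tag{3}$$

on the root relaxation of every subsystem. □

Unmarked norms are Euclidean, and $\|a\|_A=(a^\top Aa)^{1/2}$. The bound of node $v$ is

$$b_v(\lambda)=\min_{x\in P_v}\ell_i(\lambda,x) \tag{4}$$

with value $+\infty$ if $P_v$ is empty. A *search state* is a set $S$ of internal nodes, called branched nodes, that contains all ancestors of its members. A node outside $S$ is *open* if it is the root or its parent is in $S$. The open nodes cover $X_i$, so

$$q_i^S(\lambda):=\min_{v\text{ open}}b_v(\lambda)\le q_i(\lambda). \tag{5}$$

### B. Best-Price Benchmark

For integer budgets $T=(T_1,\dots,T_I)$ with $T_i\ge1$, let

$$z(T)=\max\Big\{\sum_{i=1}^Iq_i^{S_i}(\lambda):\ \lambda\in\Lambda,\ |S_i|\le T_i\text{ for all }i\Big\}. \tag{6}$$

This is the best bound provable within the budgets by someone who knows both the best price and the best nodes to branch. If every subproblem bound can be proven within its budget at one maximizer of $q$, then $z(T)=q^*$.

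Branching variables and cuts may be chosen during the run, for example from the current fractional solution. The proofs below apply to each run separately, so they hold for every tree that extends the choices actually made. The benchmark must use that same tree.

### C. Coordination Method

Replacing $\lambda,f_i,g_i$ by $\lambda/R,\ f_i/B,\ Rg_i/B$ gives $R=B=1$. This scaling is used in the method and in all proofs of Section III. In particular, $|\ell_i|\le1$. For $\varepsilon\in(0,1]$, set

$$M=12/\varepsilon^2,\qquad H=8+\ln M,\qquad K=\lceil3200\,mH\rceil,\qquad\sigma=1/200. \tag{7}$$

Since $\varepsilon H\le8+\ln12+2/e<12$, it follows that $H/M\le\varepsilon$.

*Subsystems:* Each subsystem starts with only its root open and keeps its tree when prices change. On receiving a price $\lambda$, it selects an open node $v$ with the smallest $b_v(\lambda)$ and a minimizer $x$ in (4). Its *report* consists of

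$$a=(1,f_i(x),g_i(x))\in\mathbb R^{m+2}$$

and a flag. The report is *feasible* if $x\in X_i$. Otherwise, it is *fractional*, and the subsystem branches on $v$. Thus different fractional reports come from different internal nodes. Also, $\|a\|\le\sqrt2$.

*Prices:* The coordinator works in rounds $k=1,2,\dots$. Let $\psi(s)=\min\{s,2s\}$ and $\Phi_0=0$. The price $\lambda^k$ and the matrix $C_k$ are the mean and covariance of the density on $\Lambda$ proportional to $\exp(\Phi_{k-1})$. During round $k$, a vector $G^k$ is accumulated from zero. Its final value defines

$$\Phi_k(u)=\Phi_{k-1}(u)+\psi\big((G^k)^\top(u-\lambda^k)\big). \tag{8}$$

Each $\Phi_k$ is concave, so all these densities are log-concave.

*Coordinator:* The latest received reports, with solutions $x_i$, define the surrogate dual value and the surrogate subgradient

$$\tilde L(\lambda)=\sum_i\ell_i(\lambda,x_i),\qquad\tilde g=\sum_ig_i(x_i). \tag{9}$$

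The coordinator also stores a bound $\beta$, a cumulative stepsize $W$, and one $(m+2)\times(m+2)$ matrix $A_i$ per subsystem. Initially, $\beta=-\infty$, $W=0$, and $A_i$ is $m^2$ times the identity. The following rules are applied whenever they are enabled.

1. *Request:* Send $\lambda^k$ to subsystem $i$ if it has no unanswered request and its report is missing, was requested in an earlier round, or is exhausted as defined in rule 3.

2. *Arrival:* A new report replaces the previous one and receives the *allowance*
$$e_i=\begin{cases}\infty,&\text{if it is feasible}\\[2pt] 1/\big(2T_i\|a\|_{A_i^{-1}}\big),&\text{if it is fractional.}\end{cases} \tag{10}$$
If all $I$ reports now answer requests of round $k$ and $\tilde L(\lambda^k)>\beta$, set $\beta=\tilde L(\lambda^k)$ and $\hat\lambda=\lambda^k$.

3. *Step:* If all reports are present, all $e_i>0$, and $\tilde L(\lambda^k)\le\beta$, take the largest $\omega$ such that
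$$\omega\le\min_ie_i,\qquad W+\omega\le mM,\qquad\|G^k+\omega\tilde g/I\|_{C_k}\le\sigma. \tag{11}$$
Add $\omega\tilde g/I$ to $G^k$, add $\omega$ to $W$, and subtract $\omega$ from every $e_i$. A report whose allowance reaches zero is *exhausted*, and its matrix is updated by
$$A_i\leftarrow A_i+\frac{aa^\top}{2T_i\|a\|_{A_i^{-1}}^2}. \tag{12}$$

4. *Check after each step:* Round $k$ is *complete* if $\|G^k\|_{C_k}=\sigma$. Stop and return $(\beta,\hat\lambda)$ if $W=mM$ or round $K$ is complete. Otherwise, if round $k$ is complete, begin round $k+1$.

Reports of any age can be used in a step. The coordinator waits only when a report is missing or exhausted, or when the surrogate dual value exceeds the proven bound. It needs neither $q^*$, nor $z(T)$, nor a bound on delays.

### D. Performance Guarantee

***Main Theorem:*** Suppose that Assumptions 1 and 2 hold and that every request is answered in finite time. For any budgets $T_i\ge1$, any $\varepsilon\in(0,1]$, and any order of arrivals, the method stops with

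$$q(\hat\lambda)\ \ge\ \beta\ \ge\ z(T)-\varepsilon IB \tag{13}$$

in the original units. It uses at most $K=O(m\log(2/\varepsilon))$ price vectors. Subsystem $i$ sends at most

$$N_i=K+6(m+2)T_i\ln(1+M)=O\big(mT_i\log(2/\varepsilon)\big) \tag{14}$$

reports, branches at most $N_i$ times, and solves $O(m^2T_i\log^2(2/\varepsilon))$ node relaxations. All implied constants are absolute. □

The proof has three steps. Step 1 bounds the search effort and the influence of misleading reports within one subsystem. Step 2 analyzes the price updates through a Lyapunov function. Step 3 combines the two.

***Step 1 (Analysis of One Subsystem):*** Fix $i$, and index its received reports by $r$. Let $a_r$ be the vector of report $r$, and let $w_r$ be the sum of the stepsizes taken while it was current. Then $\sum_rw_r=W$. For $\theta\in\mathbb R^{m+2}$, put $V(\theta)=\sum_rw_r|a_r^\top\theta|$.

*Proposition 1 (Matrix Growth and Search Effort):* At all times and for all $\theta$,

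$$\|\theta\|_{A_i}\le m\|\theta\|+V(\theta)/2. \tag{15}$$

Subsystem $i$ receives at most $N_i$ requests, and the method stops.

*Proof:* Let $A$ be the matrix when a report $a$ arrives. The matrix does not change while this report is current and unexhausted. If the report becomes exhausted, its weight is therefore $w=1/(2T_i\|a\|_{A^{-1}})$, and (12) reads $A'=A+w\,aa^\top/\|a\|_{A^{-1}}$. Since $|a^\top\theta|\le\|a\|_{A^{-1}}\|\theta\|_A$,

$$\|\theta\|_{A'}^2\le\|\theta\|_A^2+w|a^\top\theta|\,\|\theta\|_A\le\big(\|\theta\|_A+w|a^\top\theta|/2\big)^2.$$

Taking square roots and summing over exhausted reports gives (15).

Because $V(\theta)\le\sqrt2\,mM\|\theta\|$, every eigenvalue of $A_i$ is at most $m^2(1+M)^2$. Each update (12) multiplies $\det A_i$ by $1+1/(2T_i)$. If $n$ reports have been exhausted, then

$$\big(1+1/(2T_i)\big)^n\le(1+M)^{2(m+2)}. \tag{16}$$

As $\ln(1+1/(2T_i))\ge1/(3T_i)$, this gives $n\le6(m+2)T_i\ln(1+M)$.

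Between two consecutive requests to subsystem $i$, either the round has changed or the answer to the first request has been exhausted. There are thus at most $K+n\le N_i$ requests.

Each step makes one constraint in (11) tight, so it exhausts a report, completes a round, or stops the method. Hence there are finitely many steps. Finally, no deadlock occurs. If no request is unanswered and rule 1 is not enabled, then all reports are unexhausted and belong to the current round. Rule 2 has then ensured that $\tilde L(\lambda^k)\le\beta$, so a step is enabled. □

*Proposition 2 (Misleading Reports Are Outweighed):* Suppose that $a_r^\top\theta<0$ for at most $T_i$ reports, all of them fractional. Then

$$\sum_rw_r\,\psi(a_r^\top\theta)\ge-\tfrac32\,m\|\theta\|. \tag{17}$$

*Proof:* Let $V$ be the final value of $V(\theta)$, and let $D$ be the part of this sum contributed by reports with $a_r^\top\theta<0$. For a fractional report that arrived when the matrix was $A$, (10) and (15) give

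$$w_r|a_r^\top\theta|\le\frac{\|\theta\|_A}{2T_i}\le\frac{m\|\theta\|+V/2}{2T_i}.$$

Therefore, $D\le m\|\theta\|/2+V/4$. The left-hand side of (17) equals $(V-D)-2D$, which is at least $V/4-\tfrac32m\|\theta\|$. □

***Step 2 (Decrease of a Lyapunov Function):*** Define

$$Z_k=\frac1{\operatorname{vol}\Lambda}\int_\Lambda e^{\Phi_k(u)}\,du,\qquad Z_0=1. \tag{18}$$

Let $\Phi$ be the final function (8), including the last round even if it is incomplete. Let $\kappa$ be the number of complete rounds.

The following standard facts are used [24, Sec. 5]. Marginals of a log-concave density are log-concave. A real log-concave random variable $\xi$ with mean zero and variance one has density at most $1$, and $\Pr(|\xi|>t)\le e^{1-t}$ for all $t\ge0$.

*Proposition 3 (Upper Bound on $\Phi$):* For every $u\in\Lambda$,

$$\Phi(u)\le m(4+\ln M)-\kappa/3200. \tag{19}$$

*Proof:* Fix a round $k$, and let $\rho=\|G^k\|_{C_k}\le\sigma$. If $\rho=0$, then $G^k=0$ and $Z_k=Z_{k-1}$. Otherwise, draw $U$ from the density of round $k$ and write $(G^k)^\top(U-\lambda^k)=\rho\xi$. Then $\xi$ is log-concave with mean zero and variance one, and $Z_k/Z_{k-1}=\mathbb E\,e^{\psi(\rho\xi)}$.

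The density bound gives $\mathbb E|\xi|\ge\int_0^{1/2}(1-2t)\,dt=1/4$. Since $\mathbb E\xi=0$,

$$\mathbb E\,\psi(\rho\xi)=-\rho\,\mathbb E|\xi|/2\le-\rho/8.$$

The tail bound gives

$$\mathbb E\big[\xi^2e^{\rho|\xi|}\big]\le\int_0^\infty(2t+\rho t^2)e^{\rho t}e^{1-t}\,dt=\frac{2e}{(1-\rho)^3}\le6.$$

By Taylor's theorem, $e^{\psi(s)}\le1+\psi(s)+2s^2e^{|s|}$. Using $\rho\le1/200$,

$$Z_k/Z_{k-1}\le1-\rho/8+12\rho^2\le1-\rho/16. \tag{20}$$

A complete round has $\rho=\sigma$, so the final value of (18) is at most $e^{-\kappa/3200}$.

On the other hand, $\sum_k\|G^k\|\le W\le mM$, so $\Phi$ is $2mM$-Lipschitz. The set $(1-1/M)u+\Lambda/M$ lies in $\Lambda$, has relative volume $M^{-m}$, and is within distance $2/M$ of $u$. The final value of (18) is therefore at least $M^{-m}e^{\Phi(u)-4m}$. Comparing the two bounds proves (19). □

***Step 3 (Comparison With the Benchmark):*** Call $(u,t_1,\dots,t_I)\in\Lambda\times[-2,2]^I$ *admissible* for a run if, for every $i$, at most $T_i$ received reports satisfy $\ell_i(u,x)<t_i$, and all such reports are fractional. The tuple may depend on the entire run.

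*Proposition 4 (Admissible Targets Are Reached):* For every admissible tuple, the final bound satisfies

$$\beta\ge\sum_it_i-\varepsilon I. \tag{21}$$

*Proof:* Let $\Delta=\sum_it_i-\beta$, and assume $\Delta>0$. Since $\beta$ never decreases, every step of round $k$ has $\tilde L(\lambda^k)\le\beta$. Consequently,

$$\tilde g^\top(u-\lambda^k)=\tilde L(u)-\tilde L(\lambda^k)\ge\Delta+\sum_i\big(\ell_i(u,x_i)-t_i\big). \tag{22}$$

The function $\psi$ is increasing, positively homogeneous, and superadditive. Applying these properties to (8) and (22) gives

$$\Phi(u)\ge\frac{W\Delta}{I}+\frac1I\sum_{i=1}^I\ \sum_{\text{steps}}\omega\,\psi\big(\ell_i(u,x_i)-t_i\big).$$

For subsystem $i$, take $\theta=(-t_i,1,u)$. Then $a^\top\theta=\ell_i(u,x)-t_i$ and $\|\theta\|\le\sqrt6$. By Proposition 2, each inner sum is at least $-\tfrac32\sqrt6\,m\ge-4m$. Together with (19), this yields

$$W\Delta/I\le mH-\kappa/3200. \tag{23}$$

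The method stops only after a step, so $W>0$. If $\kappa=K$, the right-hand side of (23) is nonpositive, which contradicts $\Delta>0$. Hence $W=mM$, and $\Delta/I\le H/M\le\varepsilon$. □

*Proof of the Main Theorem:* When $\beta$ is recorded, all reports answer the same price $\hat\lambda$. By (5), $\beta\le q(\hat\lambda)$.

Let $u$ and $S_1,\dots,S_I$ attain (6), and put $t_i=q_i^{S_i}(u)\in[-1,1]$. A feasible report has $\ell_i(u,x)\ge q_i(u)\ge t_i$. A node outside $S_i$ is either open for $S_i$ or a descendant of such a node, so its reports also have $\ell_i(u,x)\ge t_i$. Fractional reports come from distinct nodes, so at most $T_i$ of them come from $S_i$. The tuple is admissible, and Proposition 4 gives (13).

Proposition 1 gives termination and (14), and each report causes at most one branching. Finally, a subsystem evaluates at most $N_i+1$ open nodes per new price and two children per branching. It thus solves at most $K(N_i+1)+2N_i$ relaxations. □

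### E. Primal Solutions and Unknown Budgets

The method never explicitly searches for feasible solutions. Nevertheless, it must find the relevant ones once the budgets are large enough.

Let $\lambda^*$ maximize $q$ over $\Lambda$. For $\eta\in(0,1]$, let $n_i(\eta)$ count the internal nodes of subsystem $i$ with

$$b_v(\lambda^*)<q_i(\lambda^*)+\eta B.$$

These are the nodes branched by one best-bound search at $\lambda^*$ that also exhausts the near-ties. Let $F_i$ be the set of solutions in the feasible reports received from subsystem $i$. When all $F_i$ are nonempty, the coordinator can compute the upper bound

$$\bar q=\max_{u\in\Lambda}\sum_i\min_{x\in F_i}\ell_i(u,x)\ \ge\ q^*. \tag{24}$$

*Proposition 5 (Certified Solution of the Dual):* Under the assumptions of the Main Theorem, suppose that $T_i\ge n_i(\eta)$ for all $i$ and $\varepsilon=\eta^2/(3I)$. Then every $F_i$ is nonempty, and

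$$\beta\le q^*\le\bar q\le\beta+\eta B. \tag{25}$$

*Proof:* Suppose that $F_j$ is empty. Take $u=\lambda^*$, $t_j=q_j(\lambda^*)+\eta$, and $t_i=q_i(\lambda^*)$ for $i\ne j$. This tuple is admissible. Proposition 4 gives $\beta\ge q^*+\eta-\eta^2/3>q^*$, which is impossible.

Now let $\bar u$ attain (24), put $\gamma=\eta/3$, and take

$$u=(1-\gamma)\lambda^*+\gamma\bar u,\qquad t_i=(1-\gamma)q_i(\lambda^*)+\gamma\min_{x\in F_i}\ell_i(\bar u,x).$$

Every feasible report satisfies $\ell_i(u,x)\ge t_i$. A fractional report from a node not counted in $n_i(\eta)$ satisfies

$$\ell_i(u,x)-t_i\ge(1-\gamma)\eta-2\gamma\ge0.$$

The tuple is therefore admissible, and $\beta\ge(1-\gamma)q^*+\gamma\bar q-\eta^2/3$. Since $q^*\ge\beta$, it follows that $\gamma(\bar q-\beta)\le\eta^2/3$, which proves (25). □

The numbers $n_i(\eta)$ need not be known. The method can be restarted with common budgets $1,2,4,\dots$ until $\bar q-\beta\le\eta B$. With $n^*=\max\{1,\max_in_i(\eta)\}$, each subsystem then branches $O(m\,n^*\log(2I/\eta))$ times in total.

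By the minimax theorem, (25) also yields mixtures $\bar x_i\in\operatorname{conv}F_i$ with

$$\max_{\lambda\in\Lambda}\sum_i\ell_i(\lambda,\bar x_i)\le\beta+\eta B.$$

If $\Lambda$ is the ball of radius $R$, the left-hand side is the cost plus $R$ times the norm of the constraint violation. Such mixtures are the usual input to Shapley–Folkman rounding [10].

### F. Implementation of the Method

*Approximate Moments:* The counts above exclude the arithmetic of the coordinator, but exact integration is not required. Let $\mu$ and $C$ be the true mean and covariance in round $k$. It suffices that $\lambda^k\in\Lambda$,

$$\|\lambda^k-\mu\|_{C^{-1}}\le1/64,\qquad C\preceq C_k\preceq4C.$$

Then $\rho=\|G^k\|_C$ is at most $\sigma$, and at least $\sigma/2$ in a complete round. Since $\psi$ is $2$-Lipschitz, the ratio in (20) is at most $e^{\rho/32}(1-\rho/16)\le e^{-\rho/32}$. All results therefore hold with $4K$ in place of $K$. Such estimates can be obtained with high probability by log-concave sampling [24], without calling any subsystem.

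*Elapsed Time:* Suppose that subsystems run in parallel, that generating and solving a node takes at most one time unit, and that communication and coordinator times are negligible. Let $N=\lceil\max_iN_i\rceil$. On receiving a new price, a subsystem can prepare its next $N$ reports on a scratch copy of its tree in time $3N+1$. It retains only the branchings of reports actually sent.

A round then lasts at most $2(3N+1)$, which allows for one unfinished preparation at an earlier price. The elapsed time is $O(m^2\log^2(2/\varepsilon)\max_iT_i)$, independent of $I$. In this variant, (14) bounds the retained branchings.

## IV. Analytical Examples

Example 1 shows what can be lost by completing solves at trial prices. Example 2 shows that the factor $m$ in (14) cannot be removed.

*Example 1 (Exponential Cost of a Trial Price):* This example adapts Jeroslow's parity problem [25]. Let $m=1$, $\Lambda=[0,1]$, $\delta\in(0,1/2)$, and $n$ be odd. Both subsystems use linear programming (LP) relaxations and branch on variables, without cuts or presolve.

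Subsystem 1 has binary variables $y,\xi_1,\dots,\xi_n$ and a real variable $s$, with

$$2\sum_j\xi_j=ny,\qquad|s|\le y,\qquad f_1=\delta y-s/2,\qquad g_1=s.$$

Subsystem 2 has a binary variable $h$ and a real variable $s'$, with

$$2h\le1,\qquad|s'|\le1,\qquad f_2=-s'/2,\qquad g_2=s'-8h.$$

By parity, zero is the only feasible solution of subsystem 1. Hence $q(\lambda)=-|\lambda-1/2|$. At $\lambda=1/2$, the root bound of subsystem 1 is exact, and subsystem 2 needs one branching. Thus $z(1,1)=q^*=0$. With $B=6$, the Main Theorem gives $\beta\ge-12\varepsilon$ after $O(\log(2/\varepsilon))$ branchings, for every $n$ and $\delta$.

Now let $|\lambda-1/2|>\delta$. A node of subsystem 1 has a negative bound whenever its relaxation contains a point with $y=1$. Such a point exists if $y$ is not fixed to zero and at most $(n-1)/2$ of the $\xi_j$ are fixed. Proving that zero is optimal therefore takes at least $2^{(n+1)/2}-1$ branchings, in any variable order. The same work is needed to establish that no improving solution exists, as in the surrogate optimality test of [2] and [3].

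Any method that completes even one such solve has exponential cost. Starting from the LP dual price does not help. The sum of the root bounds is

$$-4\lambda-|\lambda-1/2|+\min\{0,\ \delta-|\lambda-1/2|\}$$

which is maximized only at $\lambda=0$.

*Example 2 (Necessity of the Factor $m$):* Call a method *black-box* if it learns about the instance only through nodes that it has generated. At each such node, it may see the entire function $b_v$ and a minimizer, chosen by the solver, at every price. It may branch on any open node.

*Proposition 6 (Lower Bound):* Let $m,n\ge1$, $T=n+\lceil\log_2(m+1)\rceil$, and $0<\varepsilon<(m+1)^{-2}$. There are $m+2$ instances with $I=1$, satisfying Assumptions 1 and 2, with the following property. Any black-box method that always returns $z(T)-\varepsilon B\le\beta\le q^*$ on these instances makes, on one of them, at least $(m+1)n$ branchings if it is deterministic. If it is randomized, it makes at least $(m+2)n/2$ in expectation.

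*Proof:* Let $\Lambda=\{\lambda\ge0:\sum_{j=1}^m\lambda_j\le1\}$, and write $\lambda_0=1-\sum_{j=1}^m\lambda_j$. The base instance has binary variables $x_j$ and $y_{js}$, for $0\le j\le m$ and $1\le s\le n$, with

$$\sum_jx_j\le1,\qquad x_j\le2y_{js}\quad\text{for all }j,s.$$

Take $f=-x_0$ and $g=(x_0-x_j)_{j=1}^m$. Then $\ell=-\sum_{j=0}^m\lambda_jx_j$, and Assumption 2 holds with $R=1$ and $B=m+1$. The base instance has $q^*=-1/(m+1)$. For $J\in\{0,\dots,m\}$, instance $J$ has the additional constraint

$$x_J\le2\sum_s(1-y_{Js}). \tag{26}$$

All instances use LP relaxations and the same branching decisions. The set of indices allowed to have $x_j>0$ is halved until a single index $j$ remains. The variables $y_{j1},\dots,y_{jn}$ are then branched in order, followed by all remaining variables. Let $E_j$ be the node in subtree $j$ at which $y_{j1},\dots,y_{jn}$ have just been fixed to one. Generating $E_j$ takes $n$ branchings inside that subtree.

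In instance $J$, branch only the proper ancestors of $E_J$. There are at most $T$ of them, and every resulting open node forces $x_J=0$. The price with $\lambda_J=1$ shows that $z(T)\ge0$. The method must therefore return $\beta>-1/(m+1)$ on instance $J$, but not on the base instance.

Consider a node that is neither $E_J$ nor a descendant of it. At this node, either the base constraints force $x_J=0$ or some $y_{Js}$ is free. Setting all free $y$-variables to $1/2$ preserves the base constraints and the objective, and satisfies (26). Hence the two instances have the same bound function at this node, and the solver can return the same minimizers.

With the random choices of the method fixed, the two runs coincide until $E_J$ is generated. Since their outputs must differ, the base run generates every $E_J$. If $E_J$ is the $r$th of these nodes to be generated, then the run on instance $J$ makes at least $rn$ branchings. Taking $r=m+1$ proves the deterministic bound. Averaging over $J$ and the random choices proves the randomized bound. □

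As $n$ grows, the deterministic lower bound approaches $(m+1)T$ in ratio. The branching overhead in the Main Theorem is thus optimal up to the factor $O(\log(2/\varepsilon))$.

## V. Conclusion

For given branching decisions, bounded data, and a known bounded price set, not knowing the best prices costs each subsystem a factor of $O(m\log(2/\varepsilon))$ in branchings. This holds for any number of subsystems and under arbitrary finite delays. At high accuracy, a factor of order $m$ is necessary for black-box methods. It remains open whether the logarithm can be removed from the branching count, and whether the overhead $O(m^2\log^2(2/\varepsilon))$ in relaxation solves and elapsed time can be made nearly linear in $m$.
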